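# Performance of Efron and Tibshirani's density estimator with many moment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron and Tibshirani (1996) tilt a kernel density estimate exponentially until chosen moments agree with those of the sample. For a fixed list of moments, Hjort (2026) gave bias and variance formulae which leave the mean squared error at order $n^{-4/5}$. This paper proves finite-sample approximations that allow the number of moments to grow. With spline moments of order $r$ and knot spacing $\delta$, the bias falls from order $h^2$ to order $h^2\delta^r$. The leading bias and variance constants are found, and the minimax rate $n^{-(2r+4)/(2r+5)}$ is attained. Hjort's formulae are also proved, with one more variance term, for polynomial moments of growing degree under light tails. Under their original second moment condition they are shown to be false. At the usual bandwidth, moments of order $5/2$ suffice for the leading terms and no lower order does. The true bias is determined for power tails below this threshold.

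**Key words:** *bias reduction, density estimation, exponential tilting, heavy tails, log-splines, specially designed exponential families*

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the line, and write $Pv=\int fv$ and $P_nv=n^{-1}\sum_iv(X_i)$. Throughout, $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$. We put $k_2=\int u^2K(u)\,du$, $R(K)=\int K^2$, $K_h(u)=K(u/h)/h$ for $h\le1$, and $Sv=K_h*v$. The kernel estimator $\hat f_0(x)=P_nK_h(\cdot-x)$ has mean $f_h=Sf$, and it satisfies $\int\hat f_0v=P_nSv$.

Given locally bounded functions $t=(t_1,\dots,t_p)$, let $T$ be the space spanned by these and the constant 1. The estimator of Efron and Tibshirani (1996) is $\hat f=\hat f_0e^{\hat u}$, where $\hat u\in T$ solves

$$\int\hat f_0\,e^{\hat u}\,v=P_nv\quad\text{for all }v\in T.\tag{1.1}$$

These equations may have no solution, so a convention is needed before moments can be discussed. We put $\hat f=\hat f_0$ unless there is exactly one solution, and we cap the factor $e^{\hat u}$ at 10. In Theorems 2 and 3 these provisions take effect with probability smaller than any power of $1/n$.

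For smooth $t$ with nonsingular variance matrix $\Sigma$, define $g\in T$ by

$$P(gv)=Pv''\quad\text{for all }v\in T,\qquad\text{that is,}\quad g=(Pt'')^{\rm t}\Sigma^{-1}(t-Pt).$$

The Proposition of Hjort (2026) concerns a fixed $t$ for which $t_j(X)^2$ and $t_j''(X)$ have finite means, and a density that is $C^2$ near $x$. It asserts that, as $h\to0$ and $nh\to\infty$,

$$\begin{aligned}
{\rm E}\hat f(x)&=f(x)+\tfrac12k_2h^2\{f''(x)-f(x)g(x)\}+o(h^2),\\
{\rm Var}\,\hat f(x)&=(nh)^{-1}R(K)f(x)-n^{-1}f(x)^2+O(h/n).
\end{aligned}\tag{1.2}$$

The derivation is by Taylor expansion in probability, and it does not cover a $p$ that grows with $n$.

Our main result has no restriction to fixed $p$ and needs no smoothness of $t$. It is phrased through the population version of (1.1). Let $D$ be a set containing $x$ and all points within distance $h$ of the support of $f$. Suppose there is a $u_*\in T$, with $|u_*|\le1$ on $D$, such that

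$$f_*=f_he^{u_*}\quad\text{satisfies}\quad\int f_*v=Pv\quad\text{for all }v\in T.\tag{1.3}$$

Suppose also that $T$ has a basis $\varphi=(\varphi_0,\dots,\varphi_p)^{\rm t}$ which is orthonormal in $L^2(f_*)$. Put

$$H_x(y)=\varphi(x)^{\rm t}\varphi(y),\qquad Av=v-S(e^{u_*}v),\qquad\zeta=\sup_D|\varphi|,\qquad\eta=\zeta^{-1}\sup_{{\rm supp}\,f}|A\varphi|.$$

Here $\zeta^2$ acts as the dimension of $T$, while $\eta$ measures how much smoothing disturbs the members of $T$. One always has $\zeta\ge1$ and $\eta\le1+e$. The equivalent kernel of the estimator turns out to be

$$L(y)=e^{u_*(x)}K_h(y-x)+f_*(x)\,AH_x(y).$$

**Theorem 1.** *In this situation, assume $nh\ge1$, $\zeta^4\le n$, and $f\le F$ on $[x-h,x+h]$. Then*

$$\begin{aligned}
|{\rm E}\hat f(x)-f_*(x)|&\le C\eta\zeta^4/n+Ce^{-cn/\zeta^4},\\
|{\rm sd}\,\hat f(x)-n^{-1/2}{\rm sd}\,L(X)|&\le C\eta\zeta^2(\zeta^2+h^{-1/2})/n+Ce^{-cn/\zeta^4},
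\end{aligned}$$

*where the positive constants $c$ and $C$ depend only on $K$ and $F$.*

The condition on $u_*$ is verified in each application. Three results follow in Section 3.

- With a growing family of splines of order $r$, the bias has order $h^2\delta^r$ and the estimator attains the minimax rate for $r+2$ derivatives (Theorem 2). Cubic splines improve $n^{-4/5}$ to $n^{-12/13}$.
- Formulae (1.2) hold, with the $h/n$ term identified, for bounded $t$. They also hold for polynomials of growing degree when the tails are light (Theorem 3).
- Formulae (1.2) can fail under the conditions originally stated, for instance for $t=(y,y^2,y^3,y^4)$ and Student's distribution with nine degrees of freedom. Theorem 4 gives the sharp moment exponent and the correct bias.

Section 2 places these results among earlier ones. Proofs are in Section 4, and Section 5 has some closing remarks.

## 2. Relation to other estimators

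The closest earlier work is that of Hjort (2026), from which we take the function $g$ and the problem itself. He compares (1.1) with other methods having bias of order $h^2$, such as those of Hjort and Glad (1995) and Hjort and Jones (1996). Moment constraints can also be imposed by reweighting the observations; see Hall and Presnell (1999) and Oryshchenko and Smith (2019). Yuan, Kirshner and Givan (2012) add kernel features to an exponential family and prove consistency.

Exponential families of growing dimension were analysed by Stone (1990) and Barron and Sheu (1991), with a non-random carrier. In (1.1) the carrier is random and is built from the same data as the moments, so the two sources of noise partly cancel. This cancellation is what the operator $A$ records. Our Lemma in Section 4.1 is a version of the convexity arguments of Barron and Sheu (1991) and Hjort and Pollard (1993).

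Jones, Linton and Nielsen (1995) and Jones, Signorini and Hjort (1999) reach bias of order $h^4$ by a second, multiplicative kernel step. Their variance involves the kernel $2K-K*K$, familiar from twicing (Stuetzle and Mittal, 1979). The kernel $L_0$ of Theorem 2 has the same structure, with one of the two smoothers replaced by a spline projection. The Bernoulli polynomial in our bias formula arises as it does for regression splines; see Zhou, Shen and Wolfe (1998), and Huang (2003) for the related stability of spline projections. The minimax rates themselves are classical. The new point is that (1.1) attains them from an ordinary nonnegative kernel, with explicit constants.

That an entropy projection can lose a moment constraint far out in the tails is known for population problems (Csiszár, 1984; Junk, 2000). Theorem 4 finds where this sets in for the kernel carrier, and what it does to the bias.

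## 3. Applications, and comparisons

### 3.1. Spline versions

Take an interval of interest, say $I=[0,1]$, an integer $r\ge1$, and a spacing $\delta$ with $1/\delta$ an integer. A spline of order $r$ is a $C^{r-2}$ piecewise polynomial of degree less than $r$ with knots in $\delta\mathbb Z$. For $r=1$ it is a right-continuous step function. Let $T$ consist of the functions that agree with such a spline on $I$ and are constant on $I^c$. Then $p=1/\delta+r-1$.

Let $\kappa_x$ be the square integrable spline on the whole line such that $\int\kappa_xv=v(x)$ for all square integrable splines $v$. Put

$$L_0=K_h(\cdot-x)+\kappa_x-K_h*\kappa_x.$$

Write $\{y\}$ for the fractional part of $y$ and $B_r$ for the $r$th Bernoulli polynomial.

**Theorem 2.** *Let $0\le m\le r$, and let $f$ be positive with $m+2$ continuous derivatives on an open interval containing $I$. Fix $x\in(0,1)$. Suppose that $h$, $\delta$ and $h^2/\delta$ tend to zero, while $nh$ and $n\delta^3$ tend to infinity. Then*

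$$\begin{aligned}
{\rm E}\hat f(x)&=f(x)+\tfrac12k_2h^2\delta^m\{b(x)+o(1)\}+O(n^{-1}\delta^{-2}),\\
{\rm Var}\,\hat f(x)&=n^{-1}f(x)\int L_0^2+o\{(nh)^{-1}+(n\delta)^{-1}\}.
\end{aligned}$$

*Here $b(x)=0$ if $m<r$, and for $m=r$,*

$$b(x)=\frac{B_r(\{x/\delta\})}{r!}\,f(x)\,(f''/f)^{(r)}(x).$$

*Moreover $\int L_0^2=O(h^{-1}+\delta^{-1})$. This integral is asymptotic to $R(K)/h$ if $h/\delta\to0$, and to $\kappa_x(x)$, which has exact order $1/\delta$, if $h/\delta\to\infty$.*

We note three consequences.

(i) With $m=r$ and $h\asymp\delta\asymp n^{-1/(2r+5)}$, the mean squared error is $O(n^{-(2r+4)/(2r+5)})$. The order bounds in the proof depend on $f$ only through a lower bound for $f$ and upper bounds for its first $r+2$ derivatives on a fixed neighbourhood of $I$. The rate therefore holds uniformly over such classes, where it is the optimal one (Stone, 1980).

(ii) If $h/\delta\to0$, the reduction in bias costs nothing in leading variance. This applies even under two derivatives. With $m=0$, $h\asymp n^{-1/5}$ and $h\ll\delta\to0$, the leading variance is that of $\hat f_0$ and the bias is $o(h^2)$, for every density covered by the theorem.

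(iii) The bias orders of the two ingredients multiply, as the following table shows for sufficiently smooth densities.

| Method | Bias | Variance | Best mean squared error |
|---|---|---|---|
| Kernel, or (1.1) with fixed $t$ | $h^2$ | $1/(nh)$ | $n^{-4/5}$ |
| Jones, Linton and Nielsen | $h^4$ | $1/(nh)$ | $n^{-8/9}$ |
| Log-spline of order $r$, flat carrier | $\delta^r$ | $1/(n\delta)$ | $n^{-2r/(2r+1)}$ |
| (1.1) with splines of order $r$ | $h^2\delta^r$ | $1/(nh)+1/(n\delta)$ | $n^{-(2r+4)/(2r+5)}$ |

### 3.2. Bounded moments, and polynomials of growing degree

**Theorem 3.** *Let $f$ be $C^2$ near $x$, and let $h\to0$ and $nh\to\infty$. Assume one of the following.*

(a) *$t$ is fixed, $t$ and $t''$ are bounded and continuous, and $\Sigma$ is nonsingular.*

(b) *$t=(y,\dots,y^p)$ with $p=o(\log n/\log\log n)$, $f(x)>0$, ${\rm E}\exp(|X|^\gamma)<\infty$ for some $\gamma>0$, and $h\le n^{-\varepsilon}$ for some $\varepsilon>0$.*

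*Then the bias formula of (1.2) holds, and*

$${\rm Var}\,\hat f(x)=\frac{R(K)f(x)}{nh}-\frac{f(x)^2}{n}+\frac hn\Big\{\tfrac12f''(x)\int u^2K(u)^2du-k_2R(K)f(x)g(x)+o(1)\Big\}.$$

In case (b) the function $g$ changes with $p$. This case covers all the normal mixtures in Hjort's comparison study.

### 3.3. Heavy tails

Let $\pi_j$ be the monic orthogonal polynomials for $f$. For $t=(y,\dots,y^k)$ the function $g$ is

$$g_k=\sum_{j\le k}\pi_j\,P\pi_j''/P\pi_j^2.$$

For general $t$, put $\tau(y)=\sup_{|z-y|\le1}\{1+|t(z)|+|t''(z)|\}$.

**Theorem 4.** *Let $t$ be fixed and $C^2$ with $\Sigma$ nonsingular, let $f$ be $C^2$ near $x$, and let $h\asymp n^{-1/5}$. Then*

$$\begin{aligned}
{\rm E}\hat f(x)&=f(x)+\tfrac12k_2h^2\{f''(x)-f(x)\tilde g(x)\}+o(h^2),\\
{\rm Var}\,\hat f(x)&=(nh)^{-1}\{R(K)f(x)+o(1)\}
\end{aligned}$$

*in each of the following cases.*

(a) *$P\tau^{5/2}<\infty$. Here $\tilde g=g$.*

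(b) *$t=(y,\dots,y^p)$ with $p\ge2$, and $\Pr(X>y)\asymp\Pr(X<-y)\asymp y^{-\alpha}$ as $y\to\infty$, where $2p<\alpha<5p/2$. Let $q$ be the largest even integer not exceeding $p$. Here $\tilde g=g_{q-1}$ if both $\alpha<5q/2$ and $P\pi_q''<0$, and $\tilde g=g_q$ otherwise.*

*In both cases $h^{-2}\{\hat f(x)-\hat f_0(x)\}\to-\frac12k_2f(x)\tilde g(x)$ in probability, with or without the cap.*

In case (b) the most extreme observations can thus switch off the top one or two terms of the correction.

For an example, take $p=4$ and Student's density with $\nu\in(8,10)$ degrees of freedom. All of Hjort's conditions hold. From the moments ${\rm E}X^{2k}=\prod_{j=1}^k(2j-1)\nu/(\nu-2j)$ one finds

$$\pi_4(y)=y^4-\frac{6\nu}{\nu-6}\,y^2+\frac{3\nu^2}{(\nu-4)(\nu-6)},\qquad P\pi_4''=-\frac{48\nu}{(\nu-2)(\nu-6)}<0.$$

Hence $\tilde g=g_3=g_2$, and $\tilde g(0)\ne g_4(0)$. For $\nu=9$ one has $f''(0)/f(0)=-10/9$, $g_2(0)=-35/72$ and $g_4(0)=-5/9$. The bias at zero is then asymptotic to $-\frac58\cdot\frac12k_2h^2f(0)$, whereas (1.2) gives $-\frac59\cdot\frac12k_2h^2f(0)$. Letting $\nu$ approach 10 shows that no exponent below $5/2$ will do in (a).

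The cap is not responsible for this failure. If (1.2) held for the uncapped estimator, then $h^{-2}\{\hat f(0)-\hat f_0(0)\}$ would be bounded in $L^2$, with mean tending to $-\frac12k_2f(0)g_4(0)$. By uniform integrability, this contradicts its limit in probability.

## 4. Proofs of the main results

We write $\psi(z)=e^z-1-z$. This function is nonnegative and convex, and $z^2/e\le\psi(z)\le z^2$ for $|z|\le1$.

### 4.1. A convexity lemma

**Lemma.** *Let $\mu$ be a finite measure, and $V$ a finite-dimensional space of $\mu$-essentially bounded functions with a Euclidean norm $\|\cdot\|$. Suppose that, for some set $J$ and all $v\in V$,*

$$\sup_J|v|\le\zeta\|v\|\quad\text{and}\quad\int_Jv^2\,d\mu\ge\tfrac12\|v\|^2.$$

*Let $\lambda$ be a linear functional on $V$ with norm $\rho<1/(6\zeta)$. Then exactly one $w\in V$ satisfies $\int(e^w-1)v\,d\mu=\lambda(v)$ for all $v\in V$. It minimises $\Phi(w)=\int\psi(w)\,d\mu-\lambda(w)$, and $\|w\|\le6\rho$.*

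*Proof.* The equations say that $w$ is a stationary point of the strictly convex function $\Phi$. For $\|w\|\le1/\zeta$ we have $\Phi(w)\ge\|w\|^2/(2e)-\rho\|w\|$. This exceeds $\Phi(0)=0$ on every sphere with radius in $(6\rho,1/\zeta]$. So $\Phi$ has a minimiser, and its norm is at most $6\rho$. ∎

### 4.2. Proof of Theorem 1

Here $\|\cdot\|_s$ is the $L^s$ norm of a random variable. Put $\hat f_*=\hat f_0e^{u_*}$, and

$$Z=P_nA\varphi,\qquad\Delta=\int\hat f_*\varphi\varphi^{\rm t}-{\rm Id}=(P_n-P)S(e^{u_*}\varphi\varphi^{\rm t}).$$

By (1.3), $Z$ has mean zero. Its summands are bounded by $\eta\zeta$, and the centred summands of $\Delta$ are bounded by $2e\zeta^2$ in Frobenius norm.

An average of $n$ independent centred Hilbert space variables, each bounded by $a$, exceeds $z$ in norm with probability at most $2\exp\{-nz^2/(2a^2)\}$ (Pinelis, 1994, Theorem 3.5). Hence

$$\|\,|Z|\,\|_8\le C\eta\zeta n^{-1/2},\qquad\|\,|\Delta|\,\|_8\le C\zeta^2n^{-1/2}.$$

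Also the event $\Omega=\{|\Delta|\le\frac12,\ 6\zeta|Z|<1\}$ satisfies $\Pr(\Omega^c)\le4e^{-cn/\zeta^4}$. Rosenthal's inequality and $nh\ge1$ give, for each fixed $s\ge2$,

$$\|\hat f_0(x)-f_h(x)\|_s\le C_s(nh)^{-1/2},\qquad\|\hat f_0(x)\|_s\le C_s.\tag{4.1}$$

Write $\hat u=u_*+w$ with $w=\omega^{\rm t}\varphi$. Then (1.1) becomes

$$\int\hat f_*(e^w-1)v=P_nAv\quad\text{for all }v\in T.\tag{4.2}$$

On $\Omega$ the Lemma gives a unique solution, with $|\omega|\le6|Z|$. Thus $|w|\le1$ and $e^{\hat u}\le e^2<10$ on $D$, and the cap is inactive.

Let $Y=P_nAH_x=\varphi(x)^{\rm t}Z$. Taking $v=H_x$ in (4.2) yields

$$w(x)-Y=-\omega^{\rm t}\Delta\varphi(x)-\int\hat f_*\psi(w)H_x.$$

We have $|H_x|\le\zeta^2$ on $D$, $\int\hat f_*w^2\le\frac32|\omega|^2$, and $\psi(w(x))\le\zeta^2|\omega|^2$. Therefore, on $\Omega$,

$$|e^{w(x)}-1-Y|\le C(\zeta|\Delta||Z|+\zeta^2|Z|^2).$$

The right side has $L^4$ norm at most $C\eta\zeta^4/n$.

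Define $U=\hat f(x)-\hat f_*(x)(1+Y)$. On $\Omega$ it equals $\hat f_*(x)(e^{w(x)}-1-Y)$. On $\Omega^c$ our convention gives $|U|\le C\hat f_0(x)(1+|Y|)$, where $\|Y\|_8\le C\eta\zeta^2n^{-1/2}\le C$. Hölder's inequality and (4.1) now give

$$\|U\|_2\le C\eta\zeta^4/n+Ce^{-cn/\zeta^4}.$$

Finally,

$$\hat f(x)=P_nL+\{\hat f_*(x)-f_*(x)\}Y+U,\qquad PL=f_*(x).$$

The middle term has mean $n^{-1}e^{u_*(x)}P\{K_h(\cdot-x)AH_x\}$, which is at most $C\eta\zeta^2/n$ in absolute value. By (4.1) its $L^2$ norm is at most $C\eta\zeta^2h^{-1/2}/n$. Both assertions follow. ∎

### 4.3. Proof of Theorem 2

*Facts about splines.* Let $N_i$ be the B-splines with knots $\delta\mathbb Z$, which sum to one. On each knot interval, $r$ of them form a basis for the polynomials of degree less than $r$. Hence $\int(\sum c_iN_i)^2\asymp\delta\sum c_i^2$. The same holds on $I$, when the sum runs over the $N_i$ that do not vanish on $(0,1)$. In particular,

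$$\sup_I|v|\le C\delta^{-1/2}\|v\|_{L^2(I)}\quad\text{for every spline }v.$$

We use two published results.

- A function $\phi\in C^m(I)$, with $m\le r$, lies within $C\delta^m\sup|\phi^{(m)}|$ of a spline in the supremum norm (de Boor, 2001, Ch. XII).
- For a positive definite band matrix, finite or bi-infinite, the entries of the inverse are bounded by $Ce^{-c|i-j|}$. The constants depend only on the bandwidth and on upper and lower bounds for the spectrum (Demko, Moss and Smith, 1984).

Let $\Pi$ be the orthogonal projection of $L^2(I,f)$ on the splines, and let $\Gamma_{ij}=\int_IfN_iN_j$. The second result, applied to $\Gamma/\delta$ and to its unweighted analogue on the line, gives $|(\Gamma^{-1})_{ij}|\le C\delta^{-1}e^{-c|i-j|}$ and

$$|\Pi\phi(x)|\le C\delta^{-1}\int_Ie^{-c|y-x|/\delta}|\phi(y)|\,dy,\qquad|\kappa_x(y)|\le C\delta^{-1}e^{-c|y-x|/\delta}.\tag{4.3}$$

*The population solution.* Let $\ell=\log(f_h/f)$ on $I$. Since

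$$f_h-f=h^2\int u^2K(u)\int_0^1(1-s)f''(\cdot+shu)\,ds\,du,$$

we have

$$h^{-2}\ell\to\tfrac12k_2f''/f\quad\text{in }C^m(I).\tag{4.4}$$

Equations (1.3) split into those for $I$ and one for $I^c$. The latter gives $e^{u_*}=\int_{I^c}f\big/\int_{I^c}f_h=1+O(h^2)$ on $I^c$.

On $I$, put $\epsilon=h^2\delta^m$ and choose a spline $v_0$ with $\sup_I|\ell-v_0|=O(\epsilon)$. Apply the Lemma to the splines on $I$, with

$$\|v\|^2=\int_Ifv^2,\qquad d\mu=fe^{\ell-v_0}1_I\,dy,\qquad\lambda(v)=\int_If(1-e^{\ell-v_0})v.$$

Here $\rho=O(\epsilon)$ and $\zeta=O(\delta^{-1/2})$, so $\zeta\rho\to0$. We obtain a solution $u_*=w-v_0$ of (1.3) on $I$, and $z=\log(f_*/f)=\ell+u_*$ satisfies $\sup_I|z|=O(\epsilon\delta^{-1/2})$.

Consequently $u_*\to0$ uniformly on the line, and $f_*\to f$ uniformly on $I$. Theorem 1 applies with $D=\mathbb R$ and $\zeta^2=O(1/\delta)$. As $n\delta^3\to\infty$, it gives

$$\begin{aligned}
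{\rm E}\hat f(x)&=f_*(x)+O(n^{-1}\delta^{-2}),\\
{\rm sd}\,\hat f(x)&=n^{-1/2}\{{\rm sd}\,L(X)+o(h^{-1/2}+\delta^{-1/2})\}.
\end{aligned}\tag{4.5}$$

*The bias.* Equations (1.3) say that $\Pi(e^z-1)=0$. Since $e^z-1=\ell+u_*+\psi(z)$ and $\Pi u_*=u_*$,

$$f_*/f-1=(\ell-\Pi\ell)+\{\psi(z)-\Pi\psi(z)\}.$$

By (4.3), the last term at $x$ is $O(\epsilon^2/\delta)$. This is $o(\epsilon)$, because $h^2/\delta\to0$.

Expand $\ell$ to order $m$ around $x$. By (4.4), the remainder is $O(h^2|y-x|^m)$ on $I$, and it is $o(h^2|y-x|^m)$ as $y\to x$ and $h\to0$. By (4.3) it contributes $o(\epsilon)$ to $(\ell-\Pi\ell)(x)$. Polynomials of degree less than $r$ contribute nothing. This settles the case $m<r$.

For $m=r$ the term $\ell^{(r)}(x)(y-x)^r/r!$ remains. The function $\beta(y)=B_r(\{y/\delta\})$ is $C^{r-2}$, and $\delta^r\beta$ is piecewise a monic polynomial of degree $r$. So $(y-x)^r-\delta^r\beta(y)$ is a spline of order $r$, and

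$$(\ell-\Pi\ell)(x)=\ell^{(r)}(x)\,\delta^r\{\beta(x)-\Pi\beta(x)\}/r!+o(\epsilon).$$

The translates of a B-spline sum to one, so $\int N_i\beta=\delta\int_0^1B_r=0$. Hence $\int_IfN_i\beta$ is $O(\delta^2)$ when $N_i$ is supported in $I$, and it is $O(\delta)$ otherwise. The decay of $\Gamma^{-1}$ gives $\Pi\beta(x)=O(\delta)$. Together with (4.4) and (4.5), this proves the bias formula.

*The variance.* The function $H_x$ vanishes off $I$. Put $d=f(x)H_x-\kappa_x1_I$. Let $\tilde d$ be the spline on the line with the same B-spline coefficients as $d$ has on $I$, and with all other coefficients zero. Then $\|\tilde d\|_{L^2}\le C\|d\|_{L^2}$. The reproducing properties of $H_x$ and $\kappa_x$ give

$$\int_If_*d^2=f(x)d(x)-\int_If_*\kappa_xd=\int_I\{f(x)-f_*\}\kappa_xd+f(x)\int_{I^c}\kappa_x\tilde d.$$

By (4.3) and the uniform convergence of $f_*$ to $f$, the right side is $o(\delta^{-1/2})\|d\|_{L^2}$. Thus $\|f(x)H_x-\kappa_x\|_{L^2}=o(\delta^{-1/2})$.

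Since $S$ is a contraction on $L^2$ and $u_*\to0$ uniformly, it follows that

$$\|L-L_0\|_{L^2}=o(h^{-1/2}+\delta^{-1/2}).$$

The function $L$ is supported in $[-h,1+h]$, where $f$ is bounded. By (4.3), $\int_{|y-x|>a}L_0^2\to0$ for each fixed $a>0$, and $\int L_0^2=O(h^{-1}+\delta^{-1})$. Therefore

$$PL^2=f(x)\int L_0^2+o(h^{-1}+\delta^{-1}).$$

As $PL=O(1)$, the variance formula follows from (4.5).

The two limiting forms follow from $\int K_h^2=R(K)/h$, from $\int\kappa_x^2=\kappa_x(x)\asymp1/\delta$, and from

$$\|K_h*\kappa_x\|_{L^2}\le\min\{\|\kappa_x\|_{L^2},\ \|K_h\|_{L^2}\|\kappa_x\|_{L^1}\}\le C\min(\delta^{-1/2},h^{-1/2}).\qquad∎$$

### 4.4. Proof of Theorem 3

Put $\|v\|^2=Pv^2$. We write $a_n$ for quantities, not always the same, that are $O(1)$ in case (a) and $n^{o(1)}$ in case (b). Thus $ha_n\to0$ and $n^{-1/2}a_n\to0$. A quantity is called negligible if it is smaller than every power of $1/n$.

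*Truncation in case (b).* The density is bounded below on an interval around $x$. Expansion in the Legendre polynomials of that interval shows that the coefficients of any $v\in T$ are at most $C^p\|v\|$ in absolute value. Hence

$$|v^{(j)}(y)|\le C^p(1+|y|)^p\|v\|\quad\text{for }j\le4.$$

Also ${\rm E}(1+|X|)^{4p}\le(Cp)^{4p/\gamma}\le a_n$. In particular $|Pv''|\le a_n\|v\|$, so that $\|g\|\le a_n$.

Let $M=(\log n)^{2/\gamma}$, and let $\tilde P$ be the law of $X$ given $|X|\le M$. The probability $\Pr(|X|>M)\le C\exp(-\log^2n)$ is negligible. Since $\hat f(x)\le Cn$, sampling from $\tilde P$ changes the mean and variance of $\hat f(x)$ negligibly. The density near $x$ is multiplied by a constant negligibly different from one. By the Cauchy–Schwarz inequality, $(P-\tilde P)(vw)$ and $(P-\tilde P)v''$ are negligible, uniformly for $\|v\|,\|w\|\le1$.

We therefore apply Theorem 1 to $\tilde P$, with $D=[-M-1,M+1]$. On this set $|v^{(j)}|\le a_n\|v\|$ for $j\le4$. In case (a) take $\tilde P=P$ and $D=\mathbb R$, where the same bound holds for $j\le2$.

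*The population solution.* Let $u_1=-\frac12k_2h^2g$, and define $\mu$ by $\int v\,d\mu=\tilde PS(e^{u_1}v)$. Uniformly for $\|v\|=1$, Taylor expansion gives $\int v^2d\mu=1+O(h^2a_n)$ and

$$\lambda(v):=\tilde P\{v-S(e^{u_1}v)\}=\tfrac12k_2h^2\tilde P(gv-v'')+\text{remainder}.$$

The first term is zero in case (a) and negligible in case (b). The remainder is $o(h^2)$ in case (a), by dominated convergence, and $O(h^4a_n)$ in case (b).

The Lemma now provides a solution $u_*$ of (1.3) with $\sup_D|u_*-u_1|=o(h^2)$. The $L^2(f_*)$ norm on $T$ is then equivalent to $\|\cdot\|$, uniformly in $n$, so $\zeta\le a_n$. Moreover

$$|Av|\le|v-Sv|+|S\{(e^{u_*}-1)v\}|\le h^2a_n\|v\|$$

on the support of $\tilde P$, so $\eta\zeta\le h^2a_n$.

*The moments.* Theorem 1 gives ${\rm E}\hat f(x)=f_h(x)e^{u_*(x)}+o(h^2)$, which is the bias formula. It also gives

$${\rm sd}\,\hat f(x)=n^{-1/2}{\rm sd}\,L(X)+O(h^{3/2}a_n/n).$$

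Since $|AH_x|\le h^2a_n$,

$${\rm Var}\,L(X)=e^{2u_*(x)}\,{\rm Var}\,K_h(X-x)+O(h^2a_n).$$

Insert $e^{2u_*(x)}=1-k_2h^2g(x)+o(h^2)$ and

$${\rm Var}\,K_h(X-x)=h^{-1}R(K)f(x)-f(x)^2+\tfrac12hf''(x)\int u^2K(u)^2du+o(h).$$

The error in the standard deviation changes the variance by $O(ha_nn^{-3/2})=o(h/n)$. This proves the theorem. ∎

### 4.5. Proof of Theorem 4

Again put $\|v\|^2=Pv^2$. In both cases $P\tau^s<\infty$ for some $s>2$, so $W=P_n\tau$ is bounded in $L^s$.

*Size of the tilt.* Choose a compact interval $J$ with $\int_Jfv^2\ge\frac34\|v\|^2$ for all $v\in T$. Let $\Omega$ be the event that $\int_J\hat f_0v^2\ge\frac12\|v\|^2$ for all $v\in T$. Since $f_h\to f$ in $L^1$, Hoeffding's inequality gives $\Pr(\Omega^c)\le Ce^{-cn}$.

Equations (1.1) read $\int\hat f_0(e^{\hat u}-1)v=P_n(v-Sv)$, and the right side is at most $Ch^2W\|v\|$ in absolute value. By the Lemma, on $\Omega\cap\{h^2W\le c\}$ there is a unique solution, and

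$$\|\hat u\|\le Ch^2W.\tag{4.6}$$

Hence $\hat v=\hat u/h^2$ is $O_p(1)$. It minimises

$$Q_n(v)=h^{-4}\int\hat f_0\,\psi(h^2v)+h^{-2}P_n(Sv-v).$$

We compare this with

$$Q(v)=\tfrac12Pv^2+\tfrac12k_2Pv''=\tfrac12\|v+\tfrac12k_2g\|^2+\text{const}.$$

*Comparison of the criteria.* By dominated convergence and the law of large numbers, the second term of $Q_n$ tends in probability to $\frac12k_2Pv''$. For every compact interval $J'$,

$$h^{-4}\int_{J'}\hat f_0\,\psi(h^2v)\to\tfrac12\int_{J'}fv^2\quad\text{in probability}.$$

Both limits are uniform on bounded subsets of $T$. As $\psi\ge0$, letting $J'$ increase gives $Q_n(\hat v)\ge Q(\hat v)-o_p(1)$.

Call $v$ *tame* if the supremum of $h^2v$ over the support of $\hat f_0$ is bounded above in probability. For $z\le a$ we have $\psi(z)\le C_az^2$. The mean of $\int_{\mathbb R\setminus J'}\hat f_0v^2$ is uniformly small for large $J'$, because $P\tau^2<\infty$. So $Q_n(v)\to Q(v)$ in probability for tame $v$. Since $Q_n(\hat v)\le Q_n(v)$, we conclude that

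$$Q(\hat v)\le Q(v)+o_p(1)\quad\text{for every tame }v.\tag{4.7}$$

*Case (a).* Here $\max_i\tau(X_i)=o_p(n^{2/5})$, so every $v$ is tame. Taking $v=-\frac12k_2g$ in (4.7) gives $\hat v\to-\frac12k_2g$ in probability.

*Case (b).* Let $M_+=\max X_i$ and $M_-=-\min X_i$. The variables $n^{-1/\alpha}M_\pm$ and their reciprocals are $O_p(1)$. Define a closed convex cone $\mathcal C$ as follows.

- If $\alpha\ge5q/2$, it consists of all polynomials of degree at most $q$. All of these are tame, since $h^2n^{q/\alpha}=O(1)$.
- If $\alpha<5q/2$, it consists of those polynomials of degree at most $q$ whose coefficient of $y^q$ is nonpositive. The members with a negative coefficient are bounded above, hence tame, and they are dense in $\mathcal C$.

In either event, (4.7) gives $Q(\hat v)\le\min_{\mathcal C}Q+o_p(1)$.

We next show that $\hat v$ approaches $\mathcal C$. Taking $v=1$ in (1.1) gives $Se^{\hat u}(X_i)\le n$ for each $i$. By Jensen's inequality,

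$$S\hat v(X_i)\le h^{-2}\log n\quad\text{for each }i.$$

Write $S\hat v=\sum_jc_jy^j$. Its coefficients are $O_p(1)$, and they differ from those of $\hat v$ by $O_p(h^2)$. Evaluate at $M_+$ and at $-M_-$, and divide by $M_\pm^p$. This gives

$$(\pm1)^pc_p+(\pm1)^{p-1}c_{p-1}/M_\pm\le O_p(n^{-2/\alpha}+n^{2/5-p/\alpha}\log n).$$

Recall that $p/\alpha>2/5$. For even $p$ we obtain $c_p\le o_p(1)$. For odd $p$ we obtain $c_p=o_p(1)$, and adding the two inequalities gives

$$c_{p-1}\le O_p(n^{-1/\alpha}+n^{2/5-(p-1)/\alpha}\log n).$$

This bound is $o_p(1)$ when $\alpha<5q/2$. In all cases, then, the distance from $\hat v$ to $\mathcal C$ is $o_p(1)$.

Since $Q$ is strongly convex, $\hat v$ converges in probability to the point of $\mathcal C$ nearest to $-\frac12k_2g_p$. Expansion in the $\pi_j$ identifies this point as $-\frac12k_2\tilde g$.

*The moments.* In both cases we have shown that

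$$h^{-2}\{\hat f(x)-\hat f_0(x)\}\to-\tfrac12k_2f(x)\tilde g(x)\quad\text{in probability},$$

and the cap has not been used. With the cap, (4.6) gives for all samples

$$|\hat f(x)-\hat f_0(x)|\le C\hat f_0(x)(h^2W+1_{\Omega^c}).$$

By (4.1) and Hölder's inequality, the scaled difference is bounded in $L^{s'}$ for some $s'>2$. It therefore converges in $L^2$. Since $h^4\asymp(nh)^{-1}$, the two formulae follow from the corresponding ones for $\hat f_0(x)$. ∎

## 5. Further remarks

### 5.1. When more moments help

Suppose that $f''/f\in L^2(f)$ and that $\int f''v=\int fv''$ for $v\in T$. Then $g$ is the projection of $f''/f$ on $T$ in $L^2(f)$, and

$$\int(f''-fg)^2/f=\int(f'')^2/f-Pg^2.$$

In this weighted norm, enlarging $T$ never increases the leading bias. The ratios above one in Hjort's table arise because the bias is there measured without the weight $1/f$.

### 5.2. Scope

Theorem 2 concerns interior points of an interval on which $f$ is positive, and the spline version may have jumps at the two endpoints. Theorem 4 gives only the leading variance term. We have not treated data-driven choices of $h$ and $\delta$, or the size of the gains in small samples.
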